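# A Dimension-Free Reduction from Sub-Gaussian to Gaussian Pure Exploration with Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds in pure exploration are often proved for Gaussian arms, while algorithms are required to handle all sub-Gaussian arms. We ask whether the second task is harder when feedback is $D$-dimensional. Our black-box reduction, U-SIM, converts any adaptive algorithm for $K$ isotropic Gaussian arms with a finite answer set into one for arbitrary sub-Gaussian arms. If the means have norm at most the noise level, an error probability $\delta$ at most triples, and on every instance the expected number of pulls grows by a universal factor plus an additive term. This term is polynomial in $K$, $\log(1/\delta)$ and the logarithm of the number of answers, and depends neither on $D$ nor on the gaps. The factor improves to $1+\gamma$ for sufficiently small means, and for arbitrary means at a further additive cost $O_\gamma(KD)$. The result covers top feasible arm identification with any constraint set. We also show that no dimension-free reduction can generate the Gaussian samples themselves. U-SIM reproduces only the algorithm's decisions. It is not claimed to be computationally efficient.

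## 1 Introduction

In pure exploration, an agent samples adaptively from $K$ unknown distributions, called arms, and then answers a question about their means. In top feasible arm identification (Katz-Samuels and Scott, 2019), each arm is a distribution on $\mathbb R^D$. The agent must find the $m$ best arms whose means lie in a set $P$, and give a valid reason for rejecting every other arm.

The lower bounds in that work are for arms $N(\mu_i,I_D)$, and the algorithms are for all sub-Gaussian arms. For general $P$, the bounds differ by a factor of order $D\log K$. Part of this gap might be the price of not knowing the noise law. Good Gaussian procedures in high dimension use more than concentration: a test for membership in a ball, for example, subtracts the exact value of $\mathbb E\|\hat\mu-\mu\|^2$. A sub-Gaussian arm has unknown covariance and unknown higher moments, and it may be pulled far fewer than $D$ times. The noise law then cannot be learned, and the empirical mean need not be close to Gaussian.

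In this paper, we bound this price for all problems with finitely many answers at once. We treat the Gaussian algorithm as a black box and assume nothing about its analysis or the question it answers.

Our main result is Theorem 4. Suppose that the noise level is $\sigma$ and the means have norm at most $\sigma$. For top feasible arm identification, the theorem turns any Gaussian algorithm $\mathcal A$ with error $\delta$ into a sub-Gaussian algorithm $\mathcal B$ with error $3\delta$ such that, on every instance,

$$\mathbb E[\tau_{\mathcal B}]\le C\,\mathbb E[\tau_{\mathcal A}]+\mathrm{poly}\big(K,\log(1/\delta)\big).$$

Neither $C$ nor the polynomial depends on $D$ or $P$. With $O_\gamma(KD)$ further pulls, and constants in the polynomial depending on $\gamma$, the means may be arbitrary and $C$ becomes $1+\gamma$. We also prove two limits on such reductions: simulating Gaussian samples has a cost polynomial in $D$, and finite variance cannot replace the sub-Gaussian assumption.

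## 2 Related Work

Particular pure exploration algorithms are usually extended beyond Gaussian arms by rechecking their concentration arguments; see, for example, Jourdan and Degenne (2022). Agrawal et al. (2019) design an asymptotically optimal best-arm algorithm directly for a nonparametric class. Chen et al. (2017) treat general questions about Gaussian means, and Degenne and Koolen (2019) treat questions with several correct answers. These works do not convert an arbitrary algorithm.

For Gaussian data, the difficulty of testing membership in a convex set depends strongly on its shape (Blanchard et al., 2017). Optimal estimators of nonsmooth functionals use Hermite polynomials (Cai and Low, 2011). Procedures of this kind motivate a black-box result.

Simulating one experiment from another goes back to Le Cam (1964). Bernoulli factories (Keane and O'Brien, 1994) do so for coins, and Ben-David and Blais (2020) simulate noisy bit oracles inside adaptive algorithms. Lou et al. (2024) pass between specified noise models by constructing a signed kernel and keeping its positive part. We use the same device, but for an unknown noise law in unrestricted dimension.

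Estimating a Taylor polynomial by U-statistics is also a known idea; see Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). That literature controls bias and variance. Our new ingredient is that the estimate of a Gaussian probability is *nonnegative* up to an error that is stretched-exponentially small in the sample size, uniformly in $D$. The estimates can therefore be used as probabilities. To our knowledge, no earlier reduction for adaptive algorithms is dimension-free.

## 3 Problem Statement

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $a_+=\max(a,0)$, $a_-=\max(-a,0)$ and $(M)_k=M(M-1)\cdots(M-k+1)$. The letter $Z$ denotes a standard Gaussian variable or vector. The constants $C,c>0$ are universal, except for dependence shown in a subscript, and may change between lines.

**Problem Parameters.** An instance $\nu$ consists of $K$ distributions on $\mathbb R^D$ with means $\mu=(\mu_1,\dots,\mu_K)$. An algorithm pulls arms adaptively, possibly at random, stops at time $\tau$, and returns an answer $\hat z$ in a finite set $\mathcal Z$. It pulls arm $i$ a total of $N_i$ times. We write $\Pr_\nu,\mathbb E_\nu$ for the instance $\nu$, and $\Pr_\mu,\mathbb E_\mu$ for the Gaussian instance with arms $N(\mu_i,\sigma^2I_D)$.

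**Goal.** The set of correct answers is an arbitrary function of $\mu$ and may have several elements. Given $\mathcal A$, we seek one algorithm $\mathcal B$ whose performance on every $\nu$ is close to that of $\mathcal A$ on the Gaussian instance with the same means.

**Sub-Gaussian Assumption.** An instance is *$\sigma$-sub-Gaussian* if every $X\sim\nu_i$ satisfies

$$\mathbb E\,e^{\langle a,X-\mu_i\rangle}\le e^{\sigma^2\|a\|^2/2}\qquad\text{for all }a\in\mathbb R^D.$$

The value $\sigma$ is known. Coordinates may be dependent, and the Gaussian instance belongs to this class. Katz-Samuels and Scott (2019) bound the uncentered $\psi_2$-norm by $\sigma$. Their arms are therefore $C\sigma$-sub-Gaussian in our sense and satisfy $\|\mu_i\|\le\sigma$.

## 4 Lower Bounds

The obvious reduction would manufacture Gaussian samples and feed them to $\mathcal A$. Theorem 1 shows that this cannot be dimension-free.

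**Theorem 1.** *Let $K=\sigma=1$ and $R\in(0,1]$, and let $D$ be even and sufficiently large. There is an algorithm $\mathcal A$ with $\lceil10^4/R^2\rceil$ pulls and $\ln|\mathcal Z|\le CD\ln D$ that has the following property. Suppose that $\mathcal B$ makes at most $n$ pulls and that, on every $1$-sub-Gaussian arm with $\|\mu\|\le R$, its answer is within total variation distance $1/4$ of the answer of $\mathcal A$ under $\Pr_\mu$. Then $n\ge c\sqrt D$.*

Here $\mathcal A$ simply returns its rounded empirical mean. Thus a dimension-free simulation must pay a cost polynomial in $\ln|\mathcal Z|$. The next result shows that it must also use more than a variance bound.

**Theorem 2.** *Let $K=D=\sigma=1$ and $0<\epsilon\le1/9$, and let $\mathcal A$ return the sign of the sum of $T$ pulls. Suppose that $\mathcal B$ makes at most $n$ pulls and matches this answer to total variation distance $\epsilon$ on every arm with $\mathbb EX^2\le1$. Then $n\ge T/(81\epsilon)$.*

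Under a second moment bound alone, accuracy therefore has a multiplicative cost. For sub-Gaussian arms, we will see that its cost is additive and polylogarithmic. All proofs are in the supplemental material.

## 5 U-SIM: Running a Gaussian Algorithm on Sub-Gaussian Arms

In this section, $\mathcal A$ always stops within $T\ge1$ pulls. We describe U-SIM for $\sigma=1$. Its parameters are $\gamma\in(0,1]$, $\rho=1/(1+\gamma)$, and two integers $h,n_0$ fixed in the proof.

**Challenge.** The probability that $\mathcal A$ makes a given sequence of decisions is a smooth function of $\mu$, and it can be estimated almost without bias. However, the estimate may be negative, and there are exponentially many sequences. We need the negative parts to be small even after summing over all of them. We must also avoid pulling arms for decisions that are never taken.

**Algorithm.** Cut the Gaussian samples of each arm into blocks. A block has size $n=n_0+\lfloor\gamma S\rfloor$, where $S$ is the total size of that arm's earlier blocks. A block of arm $i$ can be generated from one vector

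$$Y\sim N(\theta,I_D),\qquad \theta=\sqrt{(1+\gamma)n}\,\mu_i,$$

and auxiliary randomness. Indeed, take its average to be $(Y+\sqrt\gamma Z)/\sqrt{(1+\gamma)n}$. The deviations from the average are independent of it, and their law does not involve $\mu_i$.

The *record* of a run lists the arms in the order in which their blocks are opened, followed by the answer. For a prefix $v$, let $\phi_v$ be the probability that the record begins with $v$, as a function of the block vectors $Y$. If $v$ contains no answer, then $\sum_a\phi_{va}=\phi_v$, and each $\phi_{va}$ depends only on the blocks opened in $v$.

In place of a Gaussian block, U-SIM takes $M=\lceil(1+\gamma)^5n/h\rceil$ groups of $h$ real pulls. Let $x_l$ be $\sqrt{(1+\gamma)n}$ times the average of group $l$, and put

$$U_k(x)=\frac1{(M)_k}\sum_{l_1,\dots,l_k\text{ distinct}}x_{l_1}\otimes\cdots\otimes x_{l_k}.$$

For a function $g$ of the block vector, let $f(u)=\mathbb E\,g(u+Z)$ and define

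$$\Lambda g=\sum_{0\le k\le(1-\rho)M}\frac1{k!}\big\langle\nabla^kf(0),U_k(x)\big\rangle. \tag{1}$$

Let $\hat p_v$ be the result of applying $\Lambda$ to $\phi_v$ in every block variable. The operator $\Lambda$ is linear and $\Lambda1=1$. Hence $\sum_a\hat p_{va}=\hat p_v$, and each $\hat p_{va}$ uses real data only from the blocks opened in $v$.

> **Algorithm 1: U-SIM**
>
> 1. Let $v$ be the empty record.
> 2. Draw the next symbol $a$, an arm or an answer, with probability proportional to $(\hat p_{va})_+$.
> 3. If $a$ is an answer, return it.
> 4. Otherwise, make the real pulls for the next block of arm $a$, set $v\leftarrow va$, and go to step 2.

When $D$ is small, we instead use (1) to generate each block separately. This variant accounts for the minimum in the following theorem.

**Theorem 3.** *Let $\gamma,\epsilon\in(0,1]$, let $\mathcal A$ always stop within $T$ pulls, and put*

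$$L=\min\{D,\ K\ln(2K)\ln(2T)+\ln|\mathcal Z|\}+\ln(8KT/\epsilon).$$

*There are a function $\Psi$ with $\Psi(N)\le(1+\gamma)N+C_\gamma L^4$ and an algorithm $\mathcal B$, making at most $(1+\gamma)T+C_\gamma KL^4$ pulls, with the following property. For every $\sigma$-sub-Gaussian instance with $\max_i\|\mu_i\|\le c_\gamma\sigma$ and every set $E$,*

$$\Pr\nolimits_\nu^{\mathcal B}\big((\hat z,N_1,\dots,N_K)\in E\big)\le p+\epsilon\sqrt p,$$

*where $p=\Pr_\mu^{\mathcal A}\big((\hat z,\Psi(N_1),\dots,\Psi(N_K))\in E\big)$.*

*For arbitrary means, the same holds with $L^4+D$ in place of $L^4$ and $\epsilon$ in place of $\epsilon\sqrt p$.*

Thus the answer and the rounded allocation are reproduced jointly, to total variation distance $\epsilon$.

The proof rests on two observations. First, (1) is affine in each $x_l$, so a one-dimensional convexity argument lets us bound its negative part as though the noise were Gaussian. Second, for Gaussian noise and $g\ge0$, (1) is essentially a nonnegative function of the sample mean plus a correction driven by the residuals. The correction is small relative to the first term, even when that term is exponentially small.

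## 6 Three Instances of U-SIM

A fixed confidence algorithm has no horizon. We remove the horizon from Theorem 3 by a randomized restart scheme, under three different assumptions on the means.

**Theorem 4.** *Let $\mathcal A$ be any algorithm with finite answer set $\mathcal Z$. Let $\gamma,\epsilon\in(0,1]$ and*

$$\ell=\min\{D,\ K\ln^2(2K)+\ln|\mathcal Z|\}+\ln(8K/\epsilon).$$

*For each row of Table 1 there is an algorithm $\mathcal B$ with the following properties on every $\sigma$-sub-Gaussian instance that satisfies the row's condition and has $\mathbb E_\mu[\tau_{\mathcal A}]<\infty$.*

- *$\mathbb E_\nu[\tau_{\mathcal B}]\le a\,\mathbb E_\mu[\tau_{\mathcal A}]+Kb$.*
- *For every $W\subset\mathcal Z$, the probability $\Pr_\nu^{\mathcal B}(\hat z\in W)$ is at most the last entry of the row, where $p=\Pr_\mu^{\mathcal A}(\hat z\in W)$.*

| Means | $a$ | $b$ | Probability |
|---|---|---|---|
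| $\lVert\mu_i\rVert\le c_\gamma\sigma$ | $1+\gamma$ | $C_\gamma\ell^4$ | $(1+\gamma)p+\epsilon\sqrt p$ |
| $\lVert\mu_i\rVert\le R$, with $R$ known | $C(1+R^2/\sigma^2)$ | $C\ell^4$ | $2p+\epsilon\sqrt p$ |
| arbitrary | $1+\gamma$ | $C_\gamma(\ell^4+D)$ | $(1+\gamma)p+\epsilon$ |

Table 1: The cost of running a Gaussian algorithm on sub-Gaussian arms.

In top feasible arm identification, an answer labels each arm as optimal, suboptimal or infeasible, so $|\mathcal Z|\le3^K$. An algorithm is $\delta$-PAC-EXPLANATORY if all its labels are valid with probability at least $1-\delta$. Taking $W$ to be the set of invalid labelings gives the following.

**Corollary 5.** *Fix any constraint set, reward vector, $m$, and class of mean vectors. Let $\mathcal A$ be $\delta$-PAC-EXPLANATORY, with finite expected stopping time, on the corresponding Gaussian instances. Put $\lambda=K\ln^2(2K)+\ln(1/\delta)$. On the corresponding $\sigma$-sub-Gaussian instances, each of the following is achievable.*

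1. *If $\max_i\|\mu_i\|\le\sigma$: error $3\delta$, with $\mathbb E_\nu[\tau]\le C\,\mathbb E_\mu[\tau_{\mathcal A}]+CK\lambda^4$.*
2. *If $\max_i\|\mu_i\|\le\sigma$: error $3\sqrt\delta$, with $\mathbb E_\nu[\tau]\le C\,\mathbb E_\mu[\tau_{\mathcal A}]+CK^5\ln^8(2K)$.*
3. *For arbitrary means: error $(1+2\gamma)\delta$, with $\mathbb E_\nu[\tau]\le(1+\gamma)\mathbb E_\mu[\tau_{\mathcal A}]+C_\gamma K(\lambda^4+D)$.*

The three parts use $\epsilon=\sqrt\delta$, $\epsilon=1$ and $\epsilon=\gamma\delta$. Gaussian instances are themselves $\sigma$-sub-Gaussian, so the reverse comparison is immediate. Apart from the stated changes in error and the additive terms, any dependence on $D$ that is necessary for sub-Gaussian arms is already necessary for Gaussian arms.

Theorem 4 also applies to the set membership problem underlying TF-LUCB, the algorithm of Katz-Samuels and Scott (2019). There $K=1$ and $|\mathcal Z|=2$. For $\delta\le1/10$, a majority vote over 17 runs of a Gaussian test has error at most $(4\delta)^{17/2}\le\delta^2/16$. The second row, with $\epsilon=1$, then gives a sub-Gaussian test with error at most $\delta$ and expected cost $C(\mathbb E_\mu[\tau_{\mathcal A}]+1)$ whenever $\|\mu\|\le\sigma$.

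## 7 Conclusion

For bounded means and finitely many answers, sub-Gaussian pure exploration reduces to Gaussian pure exploration with no dependence on the dimension. The reduction does not determine the Gaussian complexity of a given problem, and evaluating its weights may be expensive. Theorem 1 shows that an additive term polynomial in $\ln|\mathcal Z|$ is needed for simulation. We do not know the best exponent, or whether the additive cost per arm must be polynomial in $K$.

# Supplemental Material

## A Proofs of the Lower Bounds

**Proof of Theorem 1.** Let $V$ be a subspace of dimension $D/2$, let $e\in V$ be a unit vector, and write $\Pi$ for orthogonal projections. The arm $R(e+\Pi_VZ)$ is $1$-sub-Gaussian with mean $Re$.

The algorithm $\mathcal A$ divides its empirical mean by $R$, obtaining $e+\alpha Z$ with $\alpha\le1/100$. It returns the nearest point $y$ of a $1/D$-net of the ball of radius $\sqrt D$. Such a net exists with $\ln|\mathcal Z|\le CD\ln D$. For large $D$, with probability at least $0.99$,

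$$\|y\|^2\le D/1000,\qquad\langle y,e\rangle\ge\tfrac12,\qquad\|\Pi_Vy\|^2-\|\Pi_{V^\perp}y\|^2\le\sqrt D. \tag{2}$$

The answer $y$ of $\mathcal B$ therefore satisfies (2) with probability at least $0.74$.

Assume $n\le\sqrt D$, and draw $(V,e)$ uniformly at random. Draw all $n$ samples in advance, and let $S\subset V$ be their span. Write $y=y_1+y_2$ with $y_1\in S$ and $y_2\perp S$. Given the samples and $y$, the law of $(V,e)$ is invariant under orthogonal maps that fix $S$ pointwise. We use three estimates.

First,

$$\|\Pi_Vy\|^2-\|\Pi_{V^\perp}y\|^2=\|y_1\|^2+(2B-1)\|y_2\|^2,$$

where $B\sim\mathrm{Beta}(D/4-n/2,\,D/4)$. The variable $2B-1$ has mean $-n/(D-n)$ and variance at most $2/(D-n)$. Outside an event of probability $0.1$, (2) thus implies $\|y_1\|^2\le C\sqrt D$.

Second, the conditional second moment of $\langle y_2,e\rangle$ is at most $\|y\|^2/(D-n)$. Outside an event of probability $0.1$, (2) implies $|\langle y_2,e\rangle|\le1/4$.

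Third, let $X$ be the matrix whose columns are the samples divided by $R$. Then $\mathbb E\|X^\top e\|^2=2n$. The component $X'$ of $X$ orthogonal to $e$ is a standard Gaussian $(D/2-1)\times n$ matrix, so $s_{\min}(X')^2\ge D/4$ with probability tending to one. With probability at least $0.9$,

$$\|\Pi_Se\|^2\le\|X^\top e\|^2/s_{\min}(X')^2\le Cn/D.$$

With positive probability, all these conclusions hold together with (2). Then

$$\tfrac14\le\langle y_1,e\rangle\le\|y_1\|\,\|\Pi_Se\|\le C(n/\sqrt D)^{1/2}.\qquad∎$$

**Proof of Theorem 2.** Put $a=9\epsilon/\sqrt T$. Compare the arm that is identically zero with the arm that equals $1/a$ with probability $a^2$ and zero otherwise. Their means are $0$ and $a$. The probability that $\mathcal A$ returns a positive sign differs between these means by $\Pr(0<Z<9\epsilon)\ge3\epsilon$. For $\mathcal B$, the difference is at most $na^2$. Hence $\epsilon\le na^2=81n\epsilon^2/T$. ∎

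## B Analysis of One Block

We use the following standard facts (Janson, 1997). Colons denote Wick products.

**(G1)** If $g(\theta+Z)\in L^2$, then $f(u)=\mathbb Eg(u+Z)$ is entire and

$$g(\theta+Z)=\sum_k\frac1{k!}\langle\nabla^kf(\theta),\,{:}Z^{\otimes k}{:}\rangle.$$

The terms are orthogonal, and the $k$th lies in the $k$th Wiener chaos. For symmetric $A$, we have $\mathbb E\langle A,{:}Z^{\otimes k}{:}\rangle^2=k!\|A\|^2$.

**(G2)** Wick products of centered jointly Gaussian variables are multilinear and factor over independent families.

**(G3)** (Hypercontractivity.) If $F$ lies in the $j$th chaos, then $\|F\|_p\le(p-1)^{j/2}\|F\|_2$ for $p\ge2$. The $j$th chaos component of any $G\in L^2$ has $L^2$ norm at most $(s-1)^{-j/2}\|G\|_s$ for $1<s\le2$.

Write $S\preceq S'$ if $\mathbb EF(S)\le\mathbb EF(S')$ for all convex $F:\mathbb R\to\mathbb R$.

**Lemma B.1.** *For every $\gamma\in(0,1]$ there is an integer $h$ with the following property. If $\xi_1,\dots,\xi_h$ are i.i.d. real variables with $\mathbb Ee^{s\xi_1}\le e^{s^2/2}$ for all $s$, then $S=h^{-1/2}\sum_l\xi_l\preceq(1+\gamma)Z$.*

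*Proof.* Both sides are centered. It therefore suffices to show $\mathbb E(\pm S-t)_+\le\mathbb E((1+\gamma)Z-t)_+$ for $t\ge0$.

Chernoff's bound gives $\mathbb E(\pm S-t)_+\le\int_t^\infty e^{-x^2/2}dx$. This proves the claim for $t\ge t_0(\gamma)$.

The variance of $\xi_1$ is at most one, and $\mathbb E|\xi_1|^3\le C$. Smooth $x\mapsto(x-t)_+$ at scale $a$ and apply Lindeberg's replacement argument. This gives

$$\mathbb E(\pm S-t)_+\le\mathbb E(Z-t)_++C(a+h^{-1/2}a^{-2}).$$

Let $\varphi$ be the standard normal density. Since $\frac{d}{ds}\mathbb E(sZ-t)_+=\varphi(t/s)$, for $t\le t_0$ we have

$$\mathbb E((1+\gamma)Z-t)_+\ge\mathbb E(Z-t)_++\gamma\varphi(t_0).$$

Take $a=h^{-1/6}$ and $h$ large. ∎

**Lemma B.2.** *For every $\rho\in[1/2,1)$ there is $\kappa>0$ with the following property. Let $d\ge1$ and $M\ge d^4/\kappa$ be integers. Let $x_l=\theta+\xi_l$, $l\le M$, be i.i.d., where $\|\theta\|^2\le\kappa M$ and $\langle a,\xi_l\rangle\preceq N(0,\rho^2M)$ for every unit vector $a$. Put $\eta=6\rho^{d/2}$. Every $g$ with $\|g\|_2:=\|g(\theta+Z)\|_2<\infty$ satisfies*

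- *(a) $\|\Lambda g\|_2\le(1+\eta)\|g\|_2$;*
- *(b) $|\mathbb E\Lambda g-\mathbb Eg(\theta+Z)|\le\eta\|g\|_2$;*
- *(c) $\|(\Lambda g)_-\|_2\le\eta\|g\|_2$, if $g\ge0$.*

*Proof.* Throughout, $\kappa$ is taken sufficiently small in terms of $\rho$.

**Step 1: moving the expansion to the true mean.** For a polynomial $F$ of degree at most $(1-\rho)M$, let

$$U[F]=\sum_k\frac1{k!}\langle\nabla^kF(0),U_k(x)\rangle=\sum_k\frac1{k!}\langle\nabla^kF(\theta),U_k(\xi)\rangle.$$

The second equality follows by expanding $x_l=\theta+\xi_l$. For entire $F$, define

$$|F|_{u,s}^2=\sum_k\frac{s^k}{k!}\|\nabla^kF(u)\|^2.$$

The $\xi_l$ are centered, with variance at most $\rho^2M$ in every direction. Terms of $U[F]$ that use different sets of indices are orthogonal, and $(M)_k\ge(\rho M)^k$. Therefore

$$\|U[F]\|_2^2\le\sum_k\frac{(\rho^2M)^k}{k!\,(M)_k}\|\nabla^kF(\theta)\|^2\le|F|_{\theta,\rho}^2. \tag{3}$$

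For $s<t$, Taylor expansion and Cauchy–Schwarz give

$$\|\nabla^kF(u)\|^2\le e^{\|u-u'\|^2/(t-s)}\sum_j\frac{(t-s)^j}{j!}\|\nabla^{k+j}F(u')\|^2.$$

Multiplying by $s^k/k!$ and summing, we obtain

$$|F|_{u,s}^2\le e^{\|u-u'\|^2/(t-s)}|F|_{u',t}^2. \tag{4}$$

Let $f(u)=\mathbb Eg(u+Z)$, so that $|f|_{\theta,1}=\|g\|_2$ by (G1). Let $f_0$ be its Taylor polynomial at $0$ of degree $\lfloor(1-\rho)M\rfloor$, so that $\Lambda g=U[f_0]$. Let $f_\theta$ be its Taylor polynomial at $\theta$ of degree $d$.

We have $|f-f_\theta|_{\theta,\rho}^2\le\rho^d\|g\|_2^2$. Using (4) twice, we also have

$$\begin{aligned}|f-f_0|_{\theta,\rho}^2&\le e^{C_\rho\kappa M}|f-f_0|_{0,\rho^{2/3}}^2\\&\le e^{C_\rho\kappa M}\rho^{(1-\rho)M/3}|f|_{0,\rho^{1/3}}^2\\&\le e^{2C_\rho\kappa M}\rho^{(1-\rho)M/3}\|g\|_2^2\le\rho^d\|g\|_2^2.\end{aligned}$$

Put $G=U[f_\theta]$. By (3),

$$\|\Lambda g-G\|_2\le2\rho^{d/2}\|g\|_2,\qquad\|G\|_2\le\|g\|_2.$$

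Moreover, $\mathbb EG=f(\theta)$. This proves (a) and (b). For (c), it remains to show that $\|G_-\|_2\le4\rho^{d/2}\|g\|_2$ when $g\ge0$.

**Step 2: passing to Gaussian noise.** With $g_k=\nabla^kf(\theta)$, we have

$$G=\sum_{k\le d}\frac1{k!}\langle g_k,U_k(\xi)\rangle.$$

This is affine in each $\xi_l$. When the other samples are fixed, $G_-^2$ is thus a convex function of one linear form in $\xi_l$. Replacing the samples one at a time by $N(0,\rho^2MI_D)$ vectors can only increase $\mathbb EG_-^2$. We assume from now on that they have this law.

**Step 3: separating the mean from the residuals.** The average $\bar\xi\sim N(0,\rho^2I_D)$ is independent of the residuals $\tilde\xi_l=\xi_l-\bar\xi$. Let $W_j={:}U_j(\tilde\xi){:}$, which lies in the $j$th chaos of the residuals. A product of entries from distinct samples equals its Wick product. By (G2), every symmetric $k$-tensor $A$ therefore satisfies

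$$\langle A,U_k(\xi)\rangle=\sum_{j=0}^k\binom kj\big\langle A,\ {:}\bar\xi^{\otimes(k-j)}{:}\otimes W_j\big\rangle. \tag{5}$$

For a symmetric $j$-tensor $A$, consider $\langle A,W_j\rangle$ as a Wick polynomial in $(\xi_1,\dots,\xi_M)$. Its coefficient tensor is the tensor product of $A$ with a symmetric tensor on $\mathbb R^M$ that depends only on $M$ and $j$. Hence

$$\mathbb E\langle A,W_j\rangle^2=j!\,\rho^{2j}w_j\|A\|^2 \tag{6}$$

for numbers $w_j\ge0$ that depend only on $M$ and $j$.

Taking second moments in (5) gives $M^k/(M)_k=\sum_j\binom kjw_j$. If $\Gamma$ is a sum of $M+1$ independent standard exponentials, then $\mathbb E\Gamma^{-k}=1/(M)_k$ for $k\le M$. Binomial inversion yields

$$w_j=\mathbb E(M/\Gamma-1)^j.$$

For $1\le j\le d$, Bernstein's inequality gives $\|\Gamma-M\|_{2j}\le C\sqrt{jM}$, and $\mathbb E\Gamma^{-2j}\le(2/M)^{2j}$. By Cauchy–Schwarz,

$$w_j\le\big(C\sqrt{j/M}\big)^j. \tag{7}$$

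Define

$$g_u(z)=g\big(\theta+u+\sqrt{1-\rho^2}\,z\big),\qquad q(u)=\mathbb Eg_u(Z)\ge0,$$

and

$$H=\sum_{j=1}^d\frac1{j!}\langle\nabla^jq(\bar\xi),W_j\rangle.$$

By (G1), $\nabla^jq(\bar\xi)$ is the sum over $i\ge0$ of $g_{i+j}/i!$ contracted with ${:}\bar\xi^{\otimes i}{:}$. Comparing with (5), we find

$$q(\bar\xi)+H-G=\sum_{j\le d}\ \sum_{i>d-j}\frac1{i!\,j!}\big\langle g_{i+j},\ {:}\bar\xi^{\otimes i}{:}\otimes W_j\big\rangle.$$

These terms are orthogonal. By (6) and (7),

$$\|q(\bar\xi)+H-G\|_2^2\le\sum_{k>d}\rho^{2k}\big(1+C\sqrt{d/M}\big)^k\frac{\|g_k\|^2}{k!}\le\rho^d\|g\|_2^2. \tag{8}$$

**Step 4: the correction is relatively small.** Condition on $\bar\xi=u$. Put $v(u)=\|g_u(Z)\|_2$ and

$$B=q(u)+e^{-d}v(u)\le2v(u).$$

We may assume $B>0$, since otherwise $q(u)=H=0$. Because $g\ge0$, we have $\|g_u\|_1\le B$ and $\|g_u\|_2\le e^dB$.

We now use the usual proof of the level-$j$ inequality (O'Donnell, 2014). For $1\le j\le d$, Hölder's inequality gives $\|g_u\|_{1+j/d}\le e^{2j}B$. Applying (G3) to the $j$th component of $g_u$ gives

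$$(1-\rho^2)^{j/2}\frac{\|\nabla^jq(u)\|}{\sqrt{j!}}\le(d/j)^{j/2}e^{2j}B.$$

Combine this with (6), (7) and the first part of (G3). Conditionally on $\bar\xi=u$,

$$\|H\|_{2d}\le B\sum_{j=1}^d\left(\frac{C_\rho d^2}{\sqrt{jM}}\right)^{j/2}\le B/3,$$

because $M\ge d^4/\kappa$. Consequently,

$$\mathbb E\big[(|H|-B)_+^2\mid\bar\xi=u\big]\le B^{2-2d}(B/3)^{2d}=3^{-2d}B^2.$$

Also, $(q(u)+H)_-\le(|H|-B)_++e^{-d}v(u)$. Since $\mathbb Ev(\bar\xi)^2=\|g\|_2^2$, integrating over $\bar\xi$ gives

$$\|(q(\bar\xi)+H)_-\|_2\le3e^{-d}\|g\|_2\le3\rho^{d/2}\|g\|_2.$$

Together with (8), this is the required bound on $G_-$. ∎

## C Proof of Theorem 3

Rescale so that $\sigma=1$. It suffices to obtain the factor $1+C\gamma$ and then replace $\gamma$ by a smaller value.

**Parameters.** Take $h$ from Lemma B.1 and $\kappa$ from Lemma B.2. Set

$$c_\gamma=\sqrt{\kappa/h},\qquad d=\lceil C_\gamma L\rceil,\qquad n_0=\lceil hd^4/\kappa+h/\gamma\rceil,$$

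with $C_\gamma$ sufficiently large.

Consider a block of size $n$. By Lemma B.1, every unit linear form of $x_l-\theta$ is dominated in the order $\preceq$ by a centered Gaussian of variance $(1+\gamma)^3n/h\le\rho^2M$. We also have $\|\theta\|^2\le hMc_\gamma^2=\kappa M$ and $M\ge d^4/\kappa$. Thus Lemma B.2 applies to every block.

The blocks needed for $N$ Gaussian pulls of an arm have total size at most $(1+\gamma)N+n_0$. A block of size $n$ costs $hM\le(1+\gamma)^6n$ real pulls. Let $\Psi(N)$ be the total real cost of these blocks. It obeys the stated bound.

The cumulative block sizes grow by a factor of at least $1+\gamma$. Hence only $J\le C_\gamma K\ln(2T)$ blocks can ever be opened, and there are at most $(K+1)^J|\mathcal Z|$ complete records. For the analysis, draw the real data for all $J$ blocks in advance.

**Case 1: the minimum in $L$ is attained by its second term.** Run Algorithm 1. A visited prefix has $\hat p_v>0$, so

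$$\sum_a(\hat p_{va})_+\ge\hat p_v>0.$$

The algorithm is therefore well defined. It produces only records that $\mathcal A$ can produce, which gives the bound on its total number of pulls. By induction from the empty record, its probability of reaching $v$, given all the real data, is at most $(\hat p_v)_+$.

Fix a complete record $v$, and let $p_v=\mathbb E_\mu\phi_v$. Let $F_j$ be $\phi_v$ with $\Lambda$ applied in the first $j$ blocks, the remaining block variables being Gaussian. Then $F_J=\hat p_v$ and $\|F_0\|_2\le\sqrt{p_v}$.

Apply Lemma B.2 in block $j$, conditionally on all other variables. This gives

$$\begin{aligned}\|F_j\|_2&\le(1+\eta)\|F_{j-1}\|_2,\\|\mathbb EF_j-\mathbb EF_{j-1}|&\le\eta\|F_{j-1}\|_2,\\\|(F_j)_-\|_2&\le\eta\|F_{j-1}\|_2+(1+\eta)\|(F_{j-1})_-\|_2.\end{aligned}$$

For the last line, use (c) on the positive part of $F_{j-1}$ and (a) on its negative part. Our choice of $d$ ensures $J\eta\le1$, and $F_0\ge0$. It follows that

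$$\Pr\nolimits_\nu(\text{record}=v)\le\mathbb EF_J+\mathbb E(F_J)_-\le p_v+6J\eta\sqrt{p_v}.$$

A record determines the answer and all the $\Psi(N_i)$. Sum over the records corresponding to $E$ and use Cauchy–Schwarz. The result is at most

$$p+6J\eta\sqrt{(K+1)^J|\mathcal Z|}\,\sqrt p\le p+\epsilon\sqrt p,$$

by the choice of $d$.

**Case 2: the minimum is $D$.** We generate a substitute for $Y+\sqrt\gamma Z$ whenever $\mathcal A$ opens a block, and run $\mathcal A$ on the resulting data. Let $g^y(u)$ be the density of $N(u,\gamma I_D)$ at $y$. Let $\psi$ be the density of $N(\theta,(1+\gamma)I_D)$.

We have $\int\Lambda g^y\,dy=1$. Draw the substitute with density proportional to $(\Lambda g^y)_+$. The normalizer is at least one, so by Lemma B.2 the marginal density is at most

$$\psi(y)+2\eta\|g^y\|_2.$$

A Gaussian integration gives $\int\|g^y\|_2^2/\psi(y)\,dy=(1+1/\gamma)^D$. The likelihood ratio of the substitute therefore has $L^2(\psi)$ norm at most $1+2\eta(1+1/\gamma)^{D/2}$.

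Over $J$ independent blocks, the $\chi^2$-divergence from the Gaussian law is at most

$$\big(1+2\eta(1+1/\gamma)^{D/2}\big)^{2J}-1\le\epsilon^2,$$

again by the choice of $d$. Cauchy–Schwarz gives the bound $p+\epsilon\sqrt p$.

**Arbitrary means.** First pull each arm $C_\gamma(D+\ln(2K/\epsilon))$ times. A net argument shows that, with probability at least $1-\epsilon/2$, every empirical mean $\hat\mu_i$ is within $c_\gamma$ of $\mu_i$.

Conditionally on these pulls, subtract $\hat\mu_i$ from all later samples of arm $i$. Apply the construction above, with accuracy $\epsilon/2$, to the algorithm that adds $\hat\mu_i$ back before calling $\mathcal A$. Include the preliminary pulls in $\Psi$. The probability bound becomes $p+\epsilon$, and the bound on total pulls holds whether or not the centering succeeds. ∎

## D Proof of Theorem 4

We first treat rows 1 and 3. Let $\beta=\ell^4$ and $e(p)=\epsilon\sqrt p$ in row 1. Let $\beta=\ell^4+D$ and $e(p)=\epsilon$ in row 3. It suffices to obtain factors $1+C\gamma$ for $\gamma\le1/10$. Write $t=\mathbb E_\mu[\tau_{\mathcal A}]$.

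**The restart scheme.** Let $T_0$ be the least perfect square that is at least $\max(K\beta,\gamma^{-2})$, and let $T_{j+1}=T_j^2$. Then

$$\sum_jT_j^{-1/2}\le2\gamma,\qquad\sum_jT_j^{-1}\le2\gamma^2.$$

Put $Q=\lceil1/\gamma\rceil$, draw $u$ uniformly from $\{0,\dots,Q-1\}$, and use the levels $j=u,u+Q,u+2Q,\dots$.

At level $j$, cut $\mathcal A$ off after $T_j$ pulls and attach a label to its output:

- *late*, if it has not stopped;
- *early*, if $j>u$ and $\tau_{\mathcal A}\le T_{j-Q}$;
- *timely*, otherwise.

A *trial* simulates this algorithm on fresh samples, using Theorem 3 with accuracy $\epsilon/T_j$. At level $u$, run one trial. At a later level $j$, run trials until one is not early or $\sqrt{T_{j-Q}}$ trials have been run. If the last trial is late, move to the next level. Otherwise return its answer.

**Number of trials.** Fix $u$. Let $A_j$ be the expected number of trials at level $j$, and let $s_j=\Pr_\mu(\tau_{\mathcal A}>T_j)\le t/T_j$.

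Level $j+Q$ is reached with probability at most $A_j(s_j+1/T_j)$. A trial there is not early with some probability $\alpha\ge s_j-1/T_j$. Once reached, that level runs at most $\min(1/\alpha,\sqrt{T_j})$ trials in expectation. Therefore

$$A_{j+Q}\le A_j\min\left\{1+\frac2{\sqrt{T_j}},\ \frac{t+1}{\sqrt{T_j}}\right\}. \tag{9}$$

Since $A_u=1$, every $A_j$ is at most $e^{4\gamma}$.

**Probability of an answer in $W$.** Let $p_j$ be the Gaussian probability of an answer in $W$ that is timely at level $j$. Then $\sum_jp_j\le p$. Timely trials contribute at most

$$\sum_jA_j\big(p_j+e(p)/T_j\big).$$

An early answer is returned only by the last permitted trial of a level. The probabilities of running successive trials are nonincreasing, so this trial is run with probability at most $A_j/\sqrt{T_{j-Q}}$. It returns an answer in $W$ with probability at most $p+e(p)/T_j$. Adding both contributions gives

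$$e^{4\gamma}\big((1+2\gamma)p+4\gamma^2e(p)\big)\le(1+C\gamma)p+e(p).$$

**Expected cost.** We have $\ln T_j\le C_\gamma2^j\ln(K\beta)$. Moreover, $K\ln(2K)\ln(Kx)\le Cx$ whenever $x\ge\max(2,K\ln^2(2K))$. Whichever term attains the minimum in $\ell$, the quantity $L$ for level $j$ is thus at most $C_\gamma2^j\beta^{1/4}$.

By Theorem 3, a trial at level $j$ has expected cost at most

$$(1+\gamma)\min(t,T_j)+C_\gamma16^jT_0. \tag{10}$$

The second term also absorbs the total variation error $1/T_j$ times the maximum cost of the trial.

Let $j^*$ be the least index with $T_{j^*}\ge t$. Define

$$E_j=\begin{cases}T_j,&j<j^*,\\ t\min\{1,(t+1)/\sqrt{T_j}\},&j\ge j^*.\end{cases}$$

For $j\ge j^*+2$, we have $(t+1)/\sqrt{T_j}\le2/T_{j-2}$. Hence $\sum_{j\ge0}E_j\le Ct$. By (9),

$$\sum_{j\equiv u}A_j\min(t,T_j)\le e^{4\gamma}\Big(t+\sum_{j\equiv u}E_j\Big),$$

where congruences are modulo $Q$. Averaging over $u$ bounds this by $(1+C\gamma)t$.

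The same estimates give $\sum_{j\equiv u}A_j16^j\le C_\gamma16^{j^*}$. If $j^*\ge1$, then $t>T_{j^*-1}\ge T_0\,2^{2^{j^*-1}-1}$. In all cases, the second terms in (10) therefore sum to at most

$$C_\gamma16^{j^*}T_0\le\gamma t+C'_\gamma T_0.$$

Since $T_0\le C_\gamma K\beta$, the total expected cost is at most $(1+C\gamma)t+C_\gamma K\beta$. In particular, the scheme stops almost surely. This proves rows 1 and 3.

**Row 2.** Let $c_1$ be the constant in row 1 for $\gamma=1$, and put $w=1+\lceil R^2/(c_1\sigma)^2\rceil$. The instance is $\sigma\sqrt w$-sub-Gaussian, and its means have norm at most $c_1\sigma\sqrt w$.

Averaging $w$ pulls for each request turns $\mathcal A$ into an algorithm for Gaussian arms of variance $w\sigma^2$. It has the same answer distribution and $w$ times the cost. Apply row 1 to this algorithm with $\gamma=1$. ∎
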